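\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{assumption}{Assumption H.1}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Law}{\operatorname{Law}}

\begin{document}
\title{Long time accuracy of the Leimkuhler--Matthews scheme for mean-field equations with rough and non-reciprocal interactions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract.}
The Leimkuhler--Matthews (non-Markovian Euler) scheme samples the stationary law of a smooth gradient diffusion to second order. We ask whether, in a mean-field model, this gain requires the particle system to be smooth or of gradient type, and we show that it requires neither. We take a smooth, strongly convex confining potential on $\bR^d$ whose derivatives of order two and higher are bounded. The interaction force is the sum of an odd monotone kernel of any size and a sufficiently small Borel kernel. Both may be discontinuous, with increments growing at most linearly.

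If the self-consistent force at equilibrium is a gradient, as it always is for $d=1$, the law of a particle at time $t$ is within $\cO(e^{-ct}+h^2+1/N)$ of the McKean--Vlasov equilibrium, in total variation plus Wasserstein-1 distance. Here $h$ is the timestep and $N$ the number of particles. If that force is not a gradient, the order in $h$ is exactly one as $t$ and then $N$ tend to infinity. The obstruction is the entropy production of the limiting dynamics.

\section{Introduction}

We are concerned with the McKean--Vlasov stochastic differential equation (MV-SDE) on $\bR^d$
\begin{equation}\label{mv}
\dd X_t=\big(-\nabla U(X_t)+K*\mu_t(X_t)\big)\dd t+\sqrt2\,\dd W_t,\qquad \mu_t=\Law(X_t),
\end{equation}
and with sampling from its stationary law $\mu^*$. When $K=-\nabla V$ with $V$ even, \eqref{mv} is the mean-field Langevin (MFL) equation. In simulations it is replaced by the interacting particle system (IPS)
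\begin{equation}\label{ips}
\dd X^i_t=B_i(X^1_t,\dots,X^N_t)\dd t+\sqrt2\,\dd W^i_t,\qquad
B_i(x)=-\nabla U(x_i)+\frac1N\sum_{j=1}^NK(x_i-x_j).
\end{equation}
The scheme of Leimkuhler and Matthews \cite{LM} discretizes \eqref{ips} by
\begin{equation}\label{lm}
X^i_{n+1}=X^i_n+hB_i(X_n)+\sqrt{h/2}\,(\xi^i_n+\xi^i_{n+1}),
\end{equation}
with independent standard Gaussian vectors $\xi_n^i$. It costs the same as the Euler scheme, yet for smooth gradient systems its weak order rises from one to two in the long time limit \cite{LMT,Vil}. Chen, dos Reis, Stockinger and Wilde \cite{CRSW} showed that order $3/2$ holds uniformly in $N$ for smooth test functions. They take $d=1$ and $V\in\mathcal C^7$ even and convex, with $7|\nabla^2V|_\infty\le\inf\nabla^2U$.

\paragraph*{Motivation: what does the gain require of the interaction?}
The argument of \cite{CRSW} treats the IPS as a large smooth gradient system. Smoothness of $V$ permits a Taylor expansion of the weak error. Evenness of $V$, that is, equality of action and reaction, gives the IPS a Gibbs measure, against which the first term of the expansion integrates to zero. Both ingredients fail in simple models. The convex potential $V(x)=|x|$ gives a discontinuous, rank-based drift. Particles that respond only to those ahead of them do not form a gradient system. In fact, for smooth $V$ with a non-even Hessian, \eqref{lm} is only a \emph{first order} sampler of the IPS for each fixed $N\ge2$ (see Proposition~\ref{prop:finite} for the hypotheses).

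The mean-field limit suggests a different answer. At equilibrium a particle feels the force $-\nabla U+K*\mu^*$. This force is smooth because $\mu^*$ is, and it is a gradient whenever $K$ is, regardless of parity. We ask whether the scheme actually benefits from this. It evaluates the rough kernel itself, without mollification, and we allow any relation between $h$ and $N$.

\paragraph*{The convergence results.}
Let $U$ be smooth and strongly convex, and let $K$ be an odd monotone kernel plus a small Borel kernel, with the growth restrictions of Assumption H.1. Theorem~\ref{thm:main} states that, for small $h$, if $K*\mu^*$ is a gradient then
\begin{equation}\label{intro}
\|\Law(X^1_n)-\mu^*\|\le C\big(e^{-cnh}+h^2+N^{-1}\big).
\end{equation}
The norm dominates the total variation and Wasserstein-1 distances, and $C,c$ do not depend on $n,h,N$. If $K*\mu^*$ is not a gradient, then $h^2$ must be replaced by $h$, and we prove a matching lower bound up to $\cO(1/N)$. Within this class, therefore, the order is decided by one property of the limiting equation. The bound \eqref{intro} covers every $V$ admitted in \cite{CRSW}, with no restriction on its strength. It also covers $V(x)=\alpha|x|$ for all $\alpha>0$ and $d\geq1$, and every sufficiently small bounded Borel kernel on the line.

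\paragraph*{Methodology and earlier work.}
For discontinuous interactions, the closest result known to us is that of Bencheikh and Jourdain \cite{BJ}. They prove a Wasserstein-1 bias $\cO(h+1/N)$ for the Euler scheme applied to rank-based systems on the line, on bounded time intervals. Finite time rates for Euler-type schemes with other discontinuous or singular drifts are in \cite{LRS,Caz}. In continuous time, the rate $1/N$ is known uniformly in time in several settings \cite{DT,LL,AL}, some of which allow bounded measurable kernels. Recent refinements of the Leimkuhler--Matthews analysis \cite{Ye1,Ye2} concern smooth potentials and stochastic gradients. We know of no earlier second order bound for an unmollified discontinuous interaction, nor of one for \eqref{lm} with non-reciprocal interactions.

We compare \eqref{lm} with $N$ independent copies of the same scheme run in the equilibrium force, which we call the \emph{frozen scheme}. Only the frozen scheme is expanded in powers of $h$. There are three difficulties.
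\begin{itemize}
\item[(i)] Rough kernels are usually handled by Girsanov's theorem \cite{Lac}. Here a change of drift cannot simply be moved into the noise, because inverting $\xi\mapsto(\xi_n+\xi_{n+1})_n$ produces undamped alternating sums. Lemma~\ref{lem:noise} matches only the final position, at an entropy cost uniform in $h$. It adapts the coupling by change of measure of \cite{ATW}; see \cite{AC} for discrete time versions.
\item[(ii)] The fluctuating part of the force must be estimated with no continuity of $K$ and no smallness of its monotone part. We combine the entropy bound, on a short time window, with synchronous coupling and symmetrization as in \cite{Mal,CRSW}. The exponential estimates we need are of the type introduced by Jabin and Wang \cite{JW}.
\item[(iii)] These estimates give an error $N^{-1/2}$. To reach $N^{-1}$ we show that the bias solves a linear equation up to quadratic terms, and we prove that this equation is stable using a first variation process.
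\end{itemize}

\paragraph*{Gaps and further questions.}
The admissible size of the non-monotone kernel is not computed, and our constants depend on $d$. Locally unbounded kernels, such as the Coulomb force for $d\ge2$, are not covered. We assume $U\in\mathcal C^\infty$, which is more than \cite{CRSW} asks of $U$. Unlike \cite{CRSW}, our upper bounds compare the scheme with $\mu^*$ rather than with the IPS at a finite time. It would be interesting to replace monotonicity by a stability hypothesis on \eqref{mv} alone.

\paragraph*{Organization.}
Section~\ref{s:frame} sets out the framework. Section~\ref{s:main} states the error expansion and the main results. Section~\ref{s:frozen} treats the frozen scheme, Section~\ref{s:force} estimates the fluctuating force, and Section~\ref{s:proof} completes the proofs. Section~\ref{s:ex} gives a solvable example. Preliminary and auxiliary results are proved in the appendix.

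\section{Framework and the scheme}\label{s:frame}

\subsection{Notation}
For a scalar or vector valued Borel function $g$ on $\bR^d$, and a signed measure $\eta$ of mass zero with a finite first moment, put
\[
[g]=\sup_{x,y}\frac{|g(x)-g(y)|}{1+|x-y|},\qquad \|\eta\|=\sup\{|\eta(g)|:\ g\text{ real},\ [g]\le1\}.
\]
We use the same norm for linear functionals of $g$. Indicator functions and $1$-Lipschitz functions have $[g]\le1$, so $\|\cdot\|$ dominates the total variation and Wasserstein-1 distances. It is equivalent to their sum, since mollifying $g$ at scale one splits it into a Lipschitz and a bounded part. We also have
\[
\|\eta\|\le\int(1+|x|)\,|\eta|(\dd x),\qquad |g*\eta|_\infty\le[g]\,\|\eta\|.
\]
Relative entropy is denoted by $H(\cdot|\cdot)$ and the standard Gaussian law by $\gamma$. For a vector field $b$, $\nabla b$ is the Jacobian matrix.

\subsection{Assumptions and preliminary results}

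\begin{assumption}
There are $\lambda,\Lambda>0$ and $\varepsilon\in(0,1]$ such that the following hold.
\begin{enumerate}
\item[(1)] $U\in\mathcal C^\infty(\bR^d)$, $\nabla^2U\ge\lambda I$, and each derivative of $U$ of order at least two is bounded.
\item[(2)] $K=K_0+K_1$ with Borel maps $K_0,K_1:\bR^d\to\bR^d$. The map $K_0$ is odd, satisfies $[K_0]\le\Lambda$, and is monotone in the sense that $(x-y)\cdot(K_0(x)-K_0(y))\le0$ for all $x,y$.
\item[(3)] $|K_1(0)|+[K_1]\le\varepsilon$.
\end{enumerate}
\end{assumption}

This assumption is in force throughout. The number $\varepsilon$ and the largest timestep $h_0\le1/2$ will be decreased finitely many times, in a way depending only on $(d,U,\Lambda)$. Constants $C$ depend only on $(d,U,\Lambda)$ and may vary between occurrences. Constants $C_M$ may also depend on the bound $M$ for the initial second moment. We fix
\[
\kappa=\lambda/8,\qquad c=\min\{\kappa,1\}/4 .
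\]
A \emph{stationary law} of \eqref{mv} is a probability measure $\mu^*$ with finite second moment such that $\mu^*(\cL f)=0$ for all $f\in\mathcal C_c^\infty$, where
\[
\cL=\Delta+b\cdot\nabla,\qquad b=-\nabla U+K*\mu^*.
\]
We also write $b_1=-\nabla U+K_1*\mu^*$.

\begin{proposition}\label{prop:eq}
For small $\varepsilon$ a stationary law exists. Any stationary law $\mu^*$ has a positive density in the Schwartz class, with finite Fisher information. Each Schwartz seminorm of $\mu^*$, the number $|b(0)|$, and each $|\nabla^kb|_\infty$ with $k\ge1$ is bounded in terms of $(d,U,\Lambda)$. For all $x,v$,
\begin{equation}\label{mono}
v\cdot\nabla b(x)v\le v\cdot\nabla b_1(x)v\le-\tfrac\lambda2|v|^2 .
\end{equation}
\end{proposition}
\begin{proof} See Appendix~\ref{a:eq}. \end{proof}

We fix one stationary law $\mu^*$. Its uniqueness will follow from the main theorem.

\subsection{The non-Markovian Euler scheme and its frozen version}
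Let $N\ge2$, $0<h\le h_0$, $t_n=nh$ and $s=\sqrt{h/2}$. As in \cite{LMT,Vil}, we write \eqref{lm} in the form
\begin{equation}\label{scheme}
X_n^i=Y_n^i+s\xi_n^i,\qquad Y_{n+1}^i=Y_n^i+2s\xi_n^i+hB_i(X_n).
\end{equation}
The vector $Y_0=(Y_0^1,\dots,Y_0^N)$ is exchangeable, independent of the noise, and satisfies $\bE|Y_0^1|^2\le M$. The initialization of \cite{CRSW}, in which the first increment is zero, has this form after one step. Set
\[
\mu_n^N=\frac1N\sum_{j}\delta_{X_n^j},\qquad \eta_n=\Law(X_n^1)-\mu^*,\qquad e_n^i=K*(\mu_n^N-\mu^*)(X_n^i).
\]
We call $e^i_n$ the \emph{fluctuating force}. For $z=(y,\xi)$ define
\[
x(z)=y+s\xi,\qquad T(z)=y+2s\xi+hb(y+s\xi)=2x(z)-y+hb(x(z)).
\]
Then \eqref{scheme} reads $Y^i_{n+1}=T(Y_n^i,\xi_n^i)+he_n^i$. The frozen scheme is $\bar Y_{n+1}=T(\bar Y_n,\xi_n)$, $\bar X_n=\bar Y_n+s\xi_n$. With $\xi\sim\gamma$, let
\[
Pf(y)=\bE f(T(y,\xi)),\qquad Sf(y)=\bE f(y+s\xi).
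\]
By \eqref{mono}, for small $h_0$ every average $A$ of values of $\nabla b$ satisfies
\begin{equation}\label{contr}
|I+hA|\le(1-\lambda h+Ch^2)^{1/2}\le e^{-2\kappa h}.
\end{equation}

\begin{proposition}\label{prop:frozen}
The kernel $P$ has a unique invariant law $\nu$ with finite second moment. The law $\mu^h=\nu S$ of $x(z)$ under $m=\nu\otimes\gamma$ satisfies $\int e^{|x|^2/C}\mu^h(\dd x)\le2$. For any deterministic $\bar Y_0$ and any $n$, $\bE|\bar X_n-\bE\bar X_n|^2\le C$.
\end{proposition}
\begin{proof} See Appendix~\ref{a:frozen}. \end{proof}

\section{The error expansion and main results}\label{s:main}

For a test function $g$ with $[g]<\infty$, let $u_k=P^kSg$. These functions solve the discrete Kolmogorov backward equation of the frozen scheme. Define
\begin{equation}\label{zeta}
\zeta_n(g)=h\sum_{k=0}^{n-1}\int\nabla u_{n-1-k}(T(z))\cdot(K*\eta_k)(x(z))\,m(\dd z),
\end{equation}
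which is the linear response of the frozen scheme to the mean force errors $K*\eta_k$. Put
\[
\delta_h=\|\mu^h-\mu^*\|,\qquad \omega_n=N^{-1}+\delta_h^2+e^{-ct_n}.
\]

\begin{lemma}[Weak error expansion]\label{lem:exp}
For small $\varepsilon,h_0$ and all $n\ge0$,
\[
\|\eta_n-(\mu^h-\mu^*)-\zeta_n\|\le C_M\,\omega_n .
\]
\end{lemma}

\begin{theorem}\label{thm:main}
Given $d$, $\Lambda$ and a potential $U$ as in Assumption H.1(1), there are $\varepsilon,h_0>0$ with the following property. If Assumption H.1 holds with this $\varepsilon$, then \eqref{mv} has a unique stationary law $\mu^*$, and the scheme \eqref{scheme} satisfies:
\begin{enumerate}
\item[(1)] Let $p=2$ if $K*\mu^*$ is a gradient, and $p=1$ otherwise. For all $N\ge2$, $h\le h_0$ and $n\ge0$,
\begin{align}
\|\Law(X_n^1)-\mu^*\|&\le C_M\big(e^{-ct_n}+h^p+N^{-1}\big),\label{bias}\\
\sup_{[g]\le1}\bE|\mu_n^N(g)-\mu^*(g)|^2&\le C_M\big(e^{-ct_n}+h^{2p}+N^{-1}\big).\label{mse}
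\end{align}
\item[(2)] If $K*\mu^*$ is not a gradient, there are $c_1,h_1>0$, independent of $N$, such that for $h\le h_1$ and $N\ge2$,
\[
\limsup_{n\to\infty}\|\Law(X_n^1)-\mu^*\|\ge c_1h-C_MN^{-1}.
\]
\end{enumerate}
\end{theorem}

The lemma and the theorem are proved in Section~\ref{s:proof}. The next result, proved in Section~\ref{s:bias}, shows that \eqref{bias} with $p=2$ does not come from second order accuracy for the IPS.

\begin{proposition}\label{prop:finite}
Suppose in addition that $K_0,K_1$ are smooth with bounded derivatives of every positive order, that $|\nabla K_1|_\infty\le\lambda/4$, and that $K=-\nabla V$ with $\nabla^2V$ not even. For each $N\ge2$ there is $c_N>0$ such that, for all small $h$, the stationary laws of \eqref{ips} and of $X_n$ in \eqref{scheme} are at $\|\cdot\|$-distance at least $c_Nh$ on $\bR^{Nd}$.
\end{proposition}

\begin{remark}[On the gradient condition]
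The condition holds when $K=-\nabla V$ in the sense of distributions, and hence always for $d=1$. Conversely, suppose that $K$ is a gradient plus an integrable field $G$, and that $K*\mu^*$ is a gradient. Then $(k_i\widehat G_j-k_j\widehat G_i)\widehat{\mu^*}=0$. By \eqref{mono}, $\mu^*$ has Gaussian tails, so $\widehat{\mu^*}$ is real analytic and non-zero almost everywhere. Hence $G$ is a gradient. For such kernels the order is two exactly when $K$ itself is a gradient.
\end{remark}

\begin{remark}[On test functions]
Let $[g]<\infty$ and let $F\in\mathcal C^2(\bR)$ have bounded first and second derivatives. By Taylor's formula, \eqref{bias} and \eqref{mse},
$\bE F(\mu_n^N(g))-F(\mu^*(g))=\cO(e^{-ct_n}+h^p+N^{-1})$.
These are the model observables of \cite{CRSW}, but $g$ may now be the indicator of a histogram bin.
\end{remark}

\section{Analysis of the frozen scheme}\label{s:frozen}

\subsection{A change of noise}
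In the next lemma all vectors lie in $(\bR^d)^N$ with $N\ge1$, and $T$, $x(\cdot)$ and $b$ act on each component. We are given a filtration $(\cF_k)$ such that $\xi_k$ is standard Gaussian, $\cF_k$-measurable and independent of $\cF_{k-1}$.

\begin{lemma}\label{lem:noise}
Let $\ell\ge0$ and $\tau=(\ell+1)h\le1$. Let $Y_{n-\ell},\bar Y_{n-\ell}$ be $\cF_{n-\ell-1}$-measurable and $e_k$ be $\cF_k$-measurable, all square integrable. Suppose that
\[
Y_{k+1}=T(Y_k,\xi_k)+he_k,\qquad \bar Y_{k+1}=T(\bar Y_k,\xi_k),\qquad n-\ell\le k<n .
\]
Put $Q=\tau^{-1}\bE|Y_{n-\ell}-\bar Y_{n-\ell}|^2+\tau\max_{n-\ell\le k<n}\bE|e_k|^2$, an empty maximum being zero. There is a random vector $\tilde Z=(\tilde Y,\tilde\xi)$ such that
\[
x(\tilde Z)=Y_n+s\xi_n,\qquad H\big(\Law(\tilde Z)\,\big|\,\Law(\bar Y_n,\xi_n)\big)\le CQ,\qquad \bE|Y_n-\tilde Y|^2\le Ch^2Q/\tau .
\]
If the data are jointly exchangeable in the $N$ components, so are the data together with $\tilde Z$.
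\end{lemma}

\begin{proof}
Start from $\tilde Y_{n-\ell}=\bar Y_{n-\ell}$ and write $D_k=Y_k-\tilde Y_k$. For $n-\ell\le k<n$ set
\[
\theta_k=\frac1{n-k},\qquad \tilde\xi_k=\xi_k+\frac{\theta_kD_k}{2s},\qquad \tilde Y_{k+1}=T(\tilde Y_k,\tilde\xi_k).
\]
Finally put $\tilde\xi_n=\xi_n+D_n/s$ and $\tilde Z=(\tilde Y_n,\tilde\xi_n)$. The identity for $x(\tilde Z)$ and exchangeability are immediate.

Each $D_k$ is $\cF_{k-1}$-measurable, so given $\cF_{k-1}$ the vector $\tilde\xi_k$ is a shifted standard Gaussian. The map sending $(\bar Y_{n-\ell},(\tilde\xi_k)_k)$ to $\tilde Z$ also sends $(\bar Y_{n-\ell},(\xi_k)_k)$ to $(\bar Y_n,\xi_n)$. By data processing, the chain rule and convexity of relative entropy, the entropy in the statement is at most
\begin{equation}\label{cost}
\frac12\sum_{k=n-\ell}^n\bE|\tilde\xi_k-\xi_k|^2=\frac1{4h}\sum_{k=n-\ell}^{n-1}\bE R_k^2+\frac1h\bE|D_n|^2,\qquad R_k=\theta_k|D_k|.
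\end{equation}
For $\ell=0$ this proves the lemma. Let $\ell\ge1$. With $A_k$ an average of values of $\nabla b$,
\[
D_{k+1}=\big((1-\theta_k)(I+hA_k)+\tfrac12\theta_khA_k\big)D_k+he_k .
\]
By \eqref{contr}, $|D_{k+1}|\le(n-k-1+Ch)R_k+h|e_k|$. Consequently
\[
R_{k+1}\le(1+Ch)R_k+\frac{h|e_k|}{n-k-1}\quad(k\le n-2),\qquad |D_n|\le ChR_{n-1}+h|e_{n-1}|.
\]
Write $D=\|D_{n-\ell}\|_{L^2}$ and $E=\max_k\|e_k\|_{L^2}$. Since $\ell h\le1$, iteration gives
\[
\|R_{n-j}\|_{L^2}\le C\Big(\frac D\ell+hE\big(1+\log\tfrac\ell j\big)\Big)\quad(1\le j\le\ell),\qquad \|D_n\|_{L^2}\le Ch(D+E).
\]
The second bound yields $\bE|D_n|^2\le Ch^2Q/\tau\le ChQ$. As $\sum_{j\le\ell}(1+\log(\ell/j))^2\le5\ell$, the first bound then shows that \eqref{cost} is at most $CQ$.
\end{proof}

\subsection{Decay estimates for the discrete backward equation}

\begin{lemma}\label{lem:decay}
Let $[g]\le1$ and $\beta_k=t_{k+1}^{-1/2}e^{-\kappa t_k}$. For all $k\ge0$,
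\[
|\nabla u_k|_\infty+h|\nabla^2u_k|_\infty\le C\beta_k,\qquad [u_k]\le Ce^{-\kappa t_k}.
\]
\end{lemma}

\begin{proof}
Differentiating the Gaussian density gives $|\nabla u_0|_\infty\le Ch^{-1/2}$ and $|\nabla^2u_0|_\infty\le Ch^{-1}$. By \eqref{contr},
\begin{equation}\label{Pder}
[Pf]\le[f],\quad |\nabla Pf|_\infty\le e^{-2\kappa h}|\nabla f|_\infty,\quad |\nabla^2Pf|_\infty\le e^{-4\kappa h}|\nabla^2f|_\infty+Ch|\nabla f|_\infty .
\end{equation}
Hence $h|\nabla^2u_k|_\infty\le Ce^{-2\kappa t_k}\le C\beta_k$.

Let $t_{k+1}\le1$ and $|y-y'|\le1$. Let $\rho,\rho'$ be the laws of $\bar X_k$ started from $\bar Y_0=y$ and $\bar Y_0=y'$. Lemma~\ref{lem:noise}, with $N=1$, $\ell=n=k$ and $e=0$, gives $H(\rho|\rho')\le C|y-y'|^2/t_{k+1}$. Subtract from $g$ its value at the mean of $\rho$. Then $\rho(g^2)+\rho'(g^2)\le C$ by Proposition~\ref{prop:frozen} and \eqref{contr}. The squared Hellinger distance is at most the relative entropy, so Cauchy--Schwarz gives
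\[
|u_k(y)-u_k(y')|^2\le2\big(\rho(g^2)+\rho'(g^2)\big)H(\rho|\rho')\le C|y-y'|^2/t_{k+1}.
\]
This is the gradient bound for $t_{k+1}\le1$, and \eqref{Pder} extends it to all $k$. Finally, $[u_k]\le\min\{1,|\nabla u_k|_\infty\}\le Ce^{-\kappa t_k}$.
\end{proof}

\subsection{The stationary bias and entropy production}\label{s:bias}
Let $J=b\mu^*-\nabla\mu^*$ be the stationary current, so that $\operatorname{div}J=0$. For $a>0$ we have $\int J\cdot\nabla\log(\mu^*+a)\,\dd x=0$. Finiteness of the Fisher information allows us to let $a\to0$, which gives
\begin{equation}\label{ep}
\int b\cdot J\,\dd x=\int\frac{|J|^2}{\mu^*}\,\dd x .
\end{equation}
The right-hand side is the entropy production rate. If $b$ is a gradient, the left-hand side vanishes and so $J=0$. If $J=0$, then $b=\nabla\log\mu^*$. Thus \eqref{ep} is zero exactly when $b$ is a gradient.

The cancellation in the gradient case of the next result is that of \cite{LM,LMT}. We need it for measurable test functions, together with its converse.

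\begin{proposition}\label{prop:bias}
We have $\delta_h\le Ch$. If $b$ is a gradient, then $\delta_h\le Ch^2$. Otherwise $\liminf_{h\to0}\delta_h/h>0$.
\end{proposition}

\begin{proof}
\textit{Part 1: An approximately invariant density.} Write $\mu=\mu^*$ and $\nu_0=\mu-\frac h4\Delta\mu$, a signed density of mass one. Since $S=e^{h\Delta/4}$, we have $\|\nu_0S-\mu\|\le Ch^2$.

Let $\Psi_s=\mathrm{id}+2s^2b$. For small $|s|$ this is a uniformly bi-Lipschitz diffeomorphism, and all derivatives of $(s,y)\mapsto\Psi_s^{-1}(y)$ grow at most polynomially. For fixed $\xi$, the image of $\nu_0$ under $T(\cdot,\xi)$ has density
\[
y\mapsto\nu_0\big(\Psi_s^{-1}(y-s\xi)-s\xi\big)\det\nabla\Psi_s^{-1}(y-s\xi).
\]
As $\mu$ is a Schwartz function, the first six $s$-derivatives of this expression, with $h=2s^2$, are bounded by $C(1+|\xi|)^C(1+|y|)^{-d-2}$. Its average over $\xi$ is even in $s$. Therefore
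\[
\nu_0P-\nu_0=h\rho_1+h^2\rho_2+\cO(h^3)\quad\text{in }L^1\big((1+|y|)\dd y\big),
\]
where $\rho_1,\rho_2$ do not depend on $h$ and have norm at most $C$.

To identify them, take $f\in\mathcal C_c^\infty$ and write $\nu_0(Pf)=\bE\int\nu_0(x-s\xi)f(x+s\xi+hb(x))\dd x$. Expand $f$ in powers of $hb(x)$. Up to $\cO(h^3)$, the terms of degree zero, one and two are
\begin{gather*}
\nu_0(e^{h\Delta}f)=\nu_0(f)+h\mu(\Delta f)+\tfrac{h^2}4\mu(\Delta^2f),\\
h\mu(b\cdot\nabla f)+\tfrac{h^2}4\mu(b\cdot\nabla\Delta f)-\tfrac{h^2}2\int b\cdot\nabla^2f\,\nabla\mu\,\dd x,
\qquad\text{and}\qquad \tfrac{h^2}2\mu(b\cdot\nabla^2f\,b).
\end{gather*}
Since $\mu(\cL f)=\mu(\cL\Delta f)=0$, their sum gives
\begin{equation}\label{defect}
\nu_0(Pf-f)=\tfrac{h^2}2I(f)+\cO(h^3),\qquad I(f)=\int b\cdot\nabla^2f\,J\,\dd x .
\end{equation}
Hence $\rho_1=0$, and $\rho_2=0$ if $b$ is a gradient.

\textit{Part 2: Upper bounds.} By Lemma~\ref{lem:decay}, $(\nu-\nu_0)(u_k)\to0$, while $\nu(u_k)=\mu^h(g)$ for all $k$. Thus, for $[g]\le1$,
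\[
|(\mu^h-\nu_0S)(g)|=\Big|\sum_{k\ge0}(\nu_0P-\nu_0)(u_k)\Big|\le Ch^{-1}\|\nu_0P-\nu_0\| .
\]
Both upper bounds follow from Part 1. The same telescoping sum and \eqref{Pder} give $|(\nu-\nu_0)(\Phi)|\le Ch|\nabla\Phi|_\infty$ for Lipschitz $\Phi$.

\textit{Part 3: Lower bound.} For $f\in\mathcal C_c^\infty$ put $\Phi=Pf-f-hS\cL f$. The function $f(T(y,\xi))$ vanishes unless $|y|\le C_f(1+|\xi|)$. Taylor's formula to fourth order in $s$ therefore gives $|\nabla\Phi|_\infty\le C_fh^2$. By invariance,
\[
0=\nu(Pf-f)=\nu_0(Pf-f)+h(\mu^h-\nu_0S)(\cL f)+(\nu-\nu_0)(\Phi).
\]
Using \eqref{defect} and Part 2 we obtain
\begin{equation}\label{first}
(\mu^h-\mu^*)(\cL f)=-\tfrac h2I(f)+\cO(h^2).
\end{equation}
Take smooth truncations $f$ of $|x|^2/2$ with uniformly bounded Hessians. Then $I(f)$ tends to the entropy production \eqref{ep}. If $b$ is not a gradient, some truncation has $I(f)>0$. Since $[\cL f]<\infty$, the claim follows.
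\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:finite}]
This section and Proposition~\ref{prop:frozen} use only that $b$ is smooth with bounded derivatives, that $v\cdot\nabla b\,v\le-\frac\lambda2|v|^2$, and the regularity of its invariant density. That regularity follows from the first two properties as in Appendix~\ref{a:eq}. We may therefore apply Proposition~\ref{prop:bias} to the drift $B$ on $\bR^{Nd}$, with constants depending on $N$. Indeed, $K_0$ contributes
$\frac1{2N}\sum_{i,j}(v_i-v_j)\cdot\nabla K_0(x_i-x_j)(v_i-v_j)\le0$
to $v\cdot\nabla B\,v$, and $K_1$ contributes at most $\frac\lambda2|v|^2$. Finally, $\nabla_{x_2}B_1=\nabla^2V(x_1-x_2)/N$ and $\nabla_{x_1}B_2=\nabla^2V(x_2-x_1)/N$, so $B$ is not a gradient.
\end{proof}

\section{Decay estimates for the fluctuating force}\label{s:force}

The following lemma converts entropy into bounds on empirical averages. It is a variant of the exponential estimates of \cite{JW}, and we include a short proof.

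\begin{lemma}\label{lem:conc}
Let $Z^1,\dots,Z^N$ be exchangeable with $H(\Law(Z)|m^{\otimes N})\le Nq$. Let $f$ be a real Borel function with $|f(z,z')|\le1+|x(z')|$ and $\int f(z,z')m(\dd z')=0$ for all $z$. Then
\begin{equation}\label{conc1}
\bE\Big|\frac1N\sum_{j=1}^Nf(Z^1,Z^j)\Big|^2\le C(q+N^{-1}).
\end{equation}
If also $\int f(z,z')m(\dd z)=0$ for all $z'$, then
\begin{equation}\label{conc2}
|\bE f(Z^1,Z^2)|\le C(q+N^{-1}).
\end{equation}
\end{lemma}

\begin{proof}
Let $\bE_0$ denote expectation under $m^{\otimes N}$. We use the entropy inequality $\bE F\le Nq+\log\bE_0e^F$. By Proposition~\ref{prop:frozen}, under $\bE_0$ the variables $f(z,Z^j)$ are independent, centred and sub-Gaussian, uniformly in $z$.

For \eqref{conc1} take $F=\frac aN|\sum_jf(Z^1,Z^j)|^2$. Separate the term $j=1$ and condition on $Z^1$. This gives $\bE_0e^F\le C$ for a small constant $a>0$.

For \eqref{conc2} let $k=\lfloor N/2\rfloor$ and
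\[
G(z)=\frac1k\sum_{j=k+1}^{2k}f(z,Z^j),\qquad A=\frac1k\sum_{j=k+1}^{2k}(1+|x(Z^j)|),\qquad F=a\sum_{i=1}^kG(Z^i).
\]
Then $\bE F=ak\,\bE f(Z^1,Z^2)$, $|G|\le A$ and $m(G)=0$. Fix a constant $R\ge1$ with $\mu^h(e^{2+2|x|})\le e^R$, and let $a\le1/R$. On $\{A>R\}$ we have $e^F\le e^{2kA-kR}$, and the right-hand side has $\bE_0$-expectation at most one. On $\{A\le R\}$ we integrate over $Z^1,\dots,Z^k$, using $e^t\le1+t+t^2$ for $|t|\le1$ and then Jensen's inequality:
\[
m(e^{aG})^k\le\exp\big(ka^2m(G^2)\big)\le\int\exp\big(ka^2G(z)^2\big)m(\dd z).
\]
Since $\sqrt k\,G(z)$ is sub-Gaussian uniformly in $z$, the last integral has $\bE_0$-expectation at most $2$ for small $a$. Hence $\bE_0e^F\le3$. Apply this to $f$ and $-f$.
\end{proof}

Let $\bar Y_0\sim\nu^{\otimes N}$ be independent of $Y_0$ and of the noise. Run $N$ frozen chains $(\bar Y^i_n,\bar X_n^i)$ with the same noise as \eqref{scheme}, so that $(\bar Y_n,\xi_n)\sim m^{\otimes N}$ for all $n$. For a window length $\ell\ge1$ with $\tau=(\ell+1)h\le1$, define
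\begin{gather*}
w_n=\bE|Y_n^1-\bar Y_n^1|^2,\qquad a_n=\bE|e_n^1|^2,\qquad r=N^{-1}+\delta_h^2,\\
a_n^*=\max_{n-\ell\le k<n}a_k,\qquad q_n=\tau^{-1}w_{n-\ell}+\tau a_n^*\qquad(n\ge\ell).
\end{gather*}
For $n\ge\ell$, Lemma~\ref{lem:noise} provides an exchangeable $\tilde Z_n=(\tilde Y_n,\tilde\xi_n)$ with
\begin{equation}\label{tilde}
x(\tilde Z_n^i)=X_n^i,\qquad H(\Law(\tilde Z_n)|m^{\otimes N})\le CNq_n,\qquad \bE|Y_n^1-\tilde Y_n^1|^2\le Ch^2q_n/\tau .
\end{equation}
Suppose that $G$ is Borel and $[G(x,\cdot)]\le1$ for all $x$. Then $G(x,x')-\mu^h(G(x,\cdot))$ is bounded by $C(1+|x'|)$, and replacing $\mu^h$ by $\mu^*$ changes it by at most $\delta_h$. So \eqref{conc1} gives
\begin{equation}\label{lln}
\bE\Big|\int G(X_n^1,x')(\mu_n^N-\mu^*)(\dd x')\Big|^2\le C(q_n+r),\qquad n\ge\ell,
\end{equation}
with $C$ independent of $\tau$.

\begin{proposition}\label{prop:force}
For small $\varepsilon,h_0$ one can choose $\ell$ with $1/C\le\tau\le1$ such that $a_n+w_n\le C_M\omega_n$ for all $n\geq0$, and $q_n\le C_M\omega_n$ for all $n\ge\ell$.
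\end{proposition}

\begin{proof}
\textit{Part 1: The force.} Applying \eqref{lln} to the components of $K(x-x')$ gives $a_n\le C_1(q_n+r)$, with $C_1\ge1$ independent of $\tau$. Choose $\ell$ so that $1/(8C_1)\le\tau\le1/(4C_1)$, which is possible for small $h_0$. Then
\begin{equation}\label{rec1}
a_n\le\tfrac14a_n^*+Cw_{n-\ell}+Cr,\qquad n\ge\ell .
\end{equation}

\textit{Part 2: The distance to the frozen chains.} We omit the index $n$, let $\bar\mu^N$ be the empirical measure of the $\bar X^j$, and put $D^i=Y^i-\bar Y^i=X^i-\bar X^i$. In one step, $D^1$ changes by $h(B_1(X)-b(\bar X^1))$. Since $B_1(X)=b(X^1)+e^1$, this increment has mean square at most $Ch^2(w_n+a_n)$. We split
\begin{align*}
B_1(X)-b(\bar X^1)={}&\big(b_1(X^1)-b_1(\bar X^1)\big)+\frac1N\sum_j\big(K_0(X^1-X^j)-K_0(\bar X^1-\bar X^j)\big)\\
&+K_0*(\bar\mu^N-\mu^*)(\bar X^1)+K_1*(\mu^N-\mu^*)(X^1).
\end{align*}
Multiply by $D^1$ and take expectations. By \eqref{mono}, the first term contributes at most $-\frac\lambda2w_n$. By exchangeability, oddness and monotonicity, the $j$-th summand of the second term contributes
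\[
\tfrac12\bE\big[(D^1-D^j)\cdot\big(K_0(X^1-X^j)-K_0(\bar X^1-\bar X^j)\big)\big]\le0 .
\]
The third term has mean square at most $Cr$, by \eqref{conc1} with $q=0$. The fourth has mean square at most $C\varepsilon^2(q_n+r)$, by \eqref{lln}. Young's inequality now gives, for small $h_0$,
\begin{equation}\label{rec2}
w_{n+1}\le(1-\kappa h)w_n+Ch(\varepsilon^2+h)(a_n+a_n^*+w_{n-\ell})+Chr,\qquad n\ge\ell .
\end{equation}

\textit{Part 3: Conclusion.} For every $n$ we have $a_n\le C(1+w_n)$ and $\sqrt{w_{n+1}}\le\sqrt{w_n}+h\sqrt{a_n}$. Thus $a_n+w_n\le C_M$ for $n\le\ell$, and $\omega_n\ge e^{-1}$ for these $n$. Apply Lemma~\ref{lem:delay} to \eqref{rec1} and \eqref{rec2}, with $n_0=\ell$, $\theta=C(\varepsilon^2+h)$ and $\Omega_n=C_M\omega_n$. The smallness required of $\theta$ does not depend on $M$. The bound on $q_n$ follows from its definition.
\end{proof}

\section{The error expansion and its analysis}\label{s:proof}

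\subsection{Analysis of the remainder}

\begin{proof}[Proof of Lemma~\ref{lem:exp}]
Let $[g]\le1$. We have $\bE g(X_n^1)=\bE u_0(Y_n^1)$. By Lemma~\ref{lem:decay},
\[
|\bE u_n(Y_0^1)-\mu^h(g)|=|\bE[u_n(Y_0^1)-u_n(\bar Y_0^1)]|\le C_Me^{-\kappa t_n}.
\]
It remains to estimate the terms of the telescoping sum for $\bE u_0(Y_n^1)-\bE u_n(Y_0^1)$. Fix $k<n$ and put $j=n-1-k$, $Z=(Y_k^1,\xi_k^1)$ and $\varphi=(\nabla u_j)\circ T$. Taylor's formula and Lemma~\ref{lem:decay} give
\begin{equation}\label{step}
\bE u_j(Y_{k+1}^1)-\bE u_{j+1}(Y_k^1)=\bE\big[u_j(T(Z)+he_k^1)-u_j(T(Z))\big]=h\bE[\varphi(Z)\cdot e_k^1]+\cO(h\beta_ja_k).
\end{equation}
We claim that
\begin{equation}\label{claim}
\Big|\bE[\varphi(Z)\cdot e_k^1]-\int\varphi(z)\cdot(K*\eta_k)(x(z))\,m(\dd z)\Big|\le C_M\beta_j\omega_k .
\end{equation}
Both terms are bounded by $C_M\beta_j$, which settles the case $k<\ell$.

Let $k\ge\ell$ and take $\tilde Z=\tilde Z_k$ from \eqref{tilde}. Since $x(\tilde Z^1)=x(Z)$, we have $|T(Z)-T(\tilde Z^1)|=|Y_k^1-\tilde Y_k^1|$. Replacing $\varphi(Z)$ by $\varphi(\tilde Z^1)$ therefore costs at most
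\[
|\nabla^2u_j|_\infty\,Ch\sqrt{q_ka_k}\le C_M\beta_j\omega_k .
\]
Define $\psi(z,z')=\varphi(z)\cdot\big(K(x(z)-x(z'))-K*\mu^*(x(z))\big)$, so that $|\psi(z,z')|\le C\beta_j(1+|x(z')|)$. Separating the self-interaction and using exchangeability,
\[
\big|\bE[\varphi(\tilde Z^1)\cdot e_k^1]-\bE\psi(\tilde Z^1,\tilde Z^2)\big|\le C_M\beta_j/N .
\]
Let $\psi_1(z)=\int\psi(z,z')m(\dd z')$ and $\psi_2(z')=\int\psi(z,z')m(\dd z)$. Define $f$ by
\[
\psi(z,z')=f(z,z')+\big(\psi_1(z)-m(\psi_1)\big)+\psi_2(z').
\]
We treat the three terms in turn.
\begin{itemize}
\item The function $f$ is centred in each variable and bounded by $C\beta_j(1+|x(z')|)$. By \eqref{conc2} and Proposition~\ref{prop:force}, $|\bE f(\tilde Z^1,\tilde Z^2)|\le C_M\beta_j\omega_k$.
\item We have $\psi_1(z)=\varphi(z)\cdot K*(\mu^h-\mu^*)(x(z))$, so $|\psi_1|\le C\beta_j\delta_h$. Apply \eqref{conc1} to $\psi_1(z')-m(\psi_1)$ and use exchangeability. This gives $|\bE\psi_1(\tilde Z^1)-m(\psi_1)|\le C_M\beta_j\delta_h\sqrt{\omega_k}\le C_M\beta_j\omega_k$.
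\item The function $\psi_2$ depends only on $x(z')$, and $x(\tilde Z^2)=X_k^2$ has law $\mu^*+\eta_k$. Hence $\bE\psi_2(\tilde Z^2)$ equals the integral in \eqref{claim}.
\end{itemize}
This proves \eqref{claim}. Since $\omega_k\le e^{c(t_n-t_k)}\omega_n$ and $c\le\kappa/4$, we have $h\sum_{k<n}\beta_{n-1-k}\omega_k\le C\omega_n$. Summing \eqref{step} over $k$ completes the proof.
\end{proof}

\subsection{Estimates for the linear term}
The term $\zeta_n$ is not a small perturbation when $K_0$ is large. We control it by a second symmetrization, now for a variation process.

\begin{lemma}\label{lem:lin}
For small $\varepsilon,h_0$ and all $n\geq0$, $\|\eta_n\|\le C_M(\delta_h+\omega_n)$.
\end{lemma}

\begin{proof}
Put $\chi_n=\|\eta_n-\zeta_n\|$. By Lemma~\ref{lem:exp}, $\chi_n\le\delta_h+C_M\omega_n$. Along one stationary frozen chain define $v_0=0$ and
\[
v_{n+1}=\big(I+h\nabla b(\bar X_n)\big)v_n+h(K*\eta_n)(\bar X_n).
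\]
The pair $(\bar Y_n,v_n)$ is independent of $\xi_n$. Set $\hat w_n=\bE|v_n|^2$ and $\hat a_n=\|\eta_n\|^2$, both equal to zero for $n<0$.

\textit{Part 1: The bias in terms of $v$.} By the chain rule,
\[
\bE[\nabla u_j(\bar Y_{k+1})\cdot v_{k+1}]=\bE[\nabla u_{j+1}(\bar Y_k)\cdot v_k]+h\int\nabla u_j(T(z))\cdot(K*\eta_k)(x(z))\,m(\dd z).
\]
Hence, for $0\le j\le n$, the terms with $k<n-j$ in \eqref{zeta} add up to $\bE[\nabla u_j(\bar Y_{n-j})\cdot v_{n-j}]$. Taking $j=0$ gives
\begin{equation}\label{rep}
\zeta_n(g)=\bE[\nabla Sg(\bar Y_n)\cdot v_n].
\end{equation}
Now take a new window length $\ell'$, set $\tau'=(\ell'+1)h\le1$, and choose $j=\min\{\ell',n\}$. Let $\hat a_n^*=\max_{n-\ell'\le k<n}\hat a_k$. Since $h\sum_{i<\ell'}\beta_i\le2\sqrt{\tau'}$, Lemma~\ref{lem:decay} gives
$\|\zeta_n\|^2\le C\hat w_{n-\ell'}/\tau'+C\tau'\hat a_n^*$.
Choosing $\tau'$ between two small constants, as in Proposition~\ref{prop:force}, we get
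\begin{equation}\label{rec3}
\hat a_n\le\tfrac14\hat a_n^*+C\hat w_{n-\ell'}+2\chi_n^2,\qquad n\ge0 .
\end{equation}

\textit{Part 2: Dissipation of $v$.} Omitting the index $n$ on $v,\bar X,\bar Y$, we have
\[
\hat w_{n+1}\le\hat w_n+2h\,\bE\big[v\cdot\big(\nabla b(\bar X)v+K*\eta_n(\bar X)\big)\big]+Ch^2(\hat w_n+\hat a_n).
\]
Recall that $b=b_1+K_0*\mu^*$. The terms $\nabla b_1$ and $K_1*\eta_n$ contribute at most $-\frac\lambda2\hat w_n+\varepsilon\sqrt{\hat w_n\hat a_n}$ to the expectation. After averaging over $\xi_n$, the terms involving $K_0$ contribute
\begin{equation}\label{K0}
\bE\big[v\cdot\big((\nabla SK_0*\mu^*)(\bar Y)\,v+(SK_0*\eta_n)(\bar Y)\big)\big].
\end{equation}
The kernel $K^S=S^2K_0$ is smooth, odd and monotone, with bounded gradient. Since $|\nabla SK_0|_\infty\le Ch^{-1/2}$ and $\delta_h\le Ch$,
\[
\nabla SK_0*\mu^*=\nabla SK_0*\mu^h+\cO(\sqrt h)=\nabla K^S*\nu+\cO(\sqrt h)
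\]
uniformly. Let $(\bar Y',v')$ be an independent copy of $(\bar Y,v)$. Applying \eqref{rep} to the components of $g=SK_0(y-\cdot)$, for which $[g]\le\Lambda$, gives
\[
(SK_0*\eta_n)(y)=-\bE[\nabla K^S(y-\bar Y')v']+\cO(\chi_n)
\]
uniformly in $y$. Up to an error $C\sqrt h\,\hat w_n+C\chi_n\sqrt{\hat w_n}$, the expression \eqref{K0} therefore equals
\[
\bE\big[v\cdot\nabla K^S(\bar Y-\bar Y')(v-v')\big]=\tfrac12\bE\big[(v-v')\cdot\nabla K^S(\bar Y-\bar Y')(v-v')\big]\le0,
\]
where we used that $\nabla K^S$ is even. By Young's inequality, for small $h_0$,
\begin{equation}\label{rec4}
\hat w_{n+1}\le(1-\kappa h)\hat w_n+Ch(\varepsilon^2+h)\hat a_n+Ch\chi_n^2,\qquad n\ge0 .
\end{equation}
Apply Lemma~\ref{lem:delay} to \eqref{rec3} and \eqref{rec4}, with $n_0=0$ and $\Omega_n=C_M(\delta_h+\omega_n)^2$. For $n<0$ we define $\omega_n$ by the same formula as before.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
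The drift $b$ is a gradient exactly when $K*\mu^*$ is, so $\delta_h\le Ch^p$ by Proposition~\ref{prop:bias}. Lemma~\ref{lem:lin} now gives \eqref{bias}. For $n\ge\ell$, \eqref{mse} follows from \eqref{lln} with $G(x,x')=g(x')$ and Proposition~\ref{prop:force}. For $n<\ell$ it follows from $\bE|X_n^1|^2\le C_M$.

The bound \eqref{bias} holds for every stationary law with the same constants, and the scheme does not depend on which one was fixed. Letting $n\to\infty$, $N\to\infty$ and $h\to0$ proves uniqueness.

For part (2), Lemma~\ref{lem:decay} gives $\|\zeta_n\|\le Ch\sum_{k<n}\beta_{n-1-k}\|\eta_k\|$, and $h\sum_j\beta_j\le C$. Lemma~\ref{lem:exp} then yields
\[
\delta_h\le C\limsup_{n\to\infty}\|\eta_n\|+C_M(N^{-1}+\delta_h^2).
\]
For small $h$ the term $C_M\delta_h^2$ is absorbed on the left. The lower bound in Proposition~\ref{prop:bias} finishes the proof. \qed

\section{An explicit illustration}\label{s:ex}
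Identify $\bR^2$ with $\mathbb C$. Take $U(x)=|x|^2/2$ and $K(x)=K_0(x)=-(\alpha-\mathrm i\vartheta)x$, with $\alpha>0$ and $\vartheta\in\bR$. For $\vartheta=0$ this is the planar version of the linear example in \cite{CRSW}. Assumption H.1 holds and $\mu^*=\mathcal N(0,I/(1+\alpha))$. The field $K*\mu^*=K$ is a gradient only for $\vartheta=0$.

The recursion $X_{n+1}=AX_n+s(\xi_n+\xi_{n+1})$, with $A\in\mathbb C$ and $|A|<1$, has stationary variance $s^2(2+2\operatorname{Re}A)/(1-|A|^2)$ in each real coordinate. An orthogonal change of particle coordinates splits \eqref{lm} into one such recursion with $A=1-h$ and $N-1$ with $A=1-h(1+\alpha-\mathrm i\vartheta)$. For small $h$, the stationary law of one particle is therefore a centred Gaussian with variance
\[
\frac1N+\Big(1-\frac1N\Big)\Big(1+\alpha-\frac{h\vartheta^2}{2-h(1+\alpha)}\Big)^{-1}
\]
in each coordinate. The case $\vartheta=0$ shows that the term $1/N$ in \eqref{bias} cannot be improved. As $N\to\infty$ the variance is too large by $h\vartheta^2/(2(1+\alpha)^2)+\cO(h^2)$. This agrees with \eqref{first} for $f=|x|^2/2$, since the entropy production is $2\vartheta^2/(1+\alpha)$.

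\appendix
\section{Appendix}

\subsection{Proof of Proposition~\ref{prop:eq}}\label{a:eq}
We use the following standard facts \cite[Chapters 2--4]{BKRS}. Let $F$ be a Borel field with
\begin{equation}\label{diss}
|F(x)|\le C(1+|x|),\qquad x\cdot F(x)\le C-\tfrac\lambda4|x|^2 .
\end{equation}
Every probability solution of $\Delta\mu=\operatorname{div}(F\mu)$ has moments of all orders, bounded in terms of the constants in \eqref{diss}. It has a density with Fisher information $\int|\nabla\mu|^2/\mu\le\mu(|F|^2)$. If $F$ is Lipschitz, there is exactly one such solution.

\textit{Part 1: A priori bounds.} Let $\varepsilon\le\lambda/8$ and $a\in[0,1]$. Suppose that $\mu$ has a finite second moment and solves the equation with $F=-\nabla U+aK*\mu$. Let $X,X'$ be independent with law $\mu$. Testing with truncations of $|x|^2/2$ gives
\[
\bE[X\cdot\nabla U(X)]=d+\tfrac a2\bE[(X-X')\cdot K_0(X-X')]+a\bE[X\cdot K_1(X-X')].
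\]
The middle term is non-positive, and $|K_1(x)|\le\varepsilon(1+|x|)$. Hence $\mu(|x|^2)\le R$ for some $R=R(d,U)$. Moreover, for any law $\rho$ with $\rho(|x|^2)\le R+1$, the field $-\nabla U+aK*\rho$ satisfies \eqref{diss}, because $K_0*\rho$ is monotone.

\textit{Part 2: Existence.} Let $\mathcal K$ be the set of probability densities whose fourth moment and Fisher information are at most a large constant. It is convex, and compact in $L^1((1+|x|^2)\dd x)$. For $\rho\in\mathcal K$ let $a(\rho)$ be $R+1-\rho(|x|^2)$ truncated to $[0,1]$, and put $F_\rho=-\nabla U+a(\rho)K*\rho$. This field satisfies \eqref{diss} with constants independent of the choice of $\mathcal K$. It is Lipschitz by the case $|\alpha|=1$ of
\begin{equation}\label{conv}
\partial^\alpha(K*\rho)(x)=\int\big(K(x-y)-K(x)\big)\partial^\alpha\rho(y)\,\dd y,\qquad |\alpha|\ge1 .
\end{equation}
Its invariant law $\Gamma\rho$ thus exists, is unique, and lies in $\mathcal K$. If $\rho_k\to\rho$ in $\mathcal K$, then $F_{\rho_k}\to F_\rho$ locally uniformly. Compactness and uniqueness give $\Gamma\rho_k\to\Gamma\rho$. By Schauder's theorem $\Gamma$ has a fixed point, and by Part 1 it satisfies $a(\rho)=1$.

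\textit{Part 3: Regularity.} Let $\mu$ be any stationary law. By Part 1, $b$ satisfies \eqref{diss}, so $\mu$ belongs to $L^1$ with every polynomial weight. With $G$ the kernel of $(1-\Delta)^{-1}$,
\begin{equation}\label{bessel}
\mu=G*\mu-\sum_i\partial_iG*(b^{(i)}\mu),
\end{equation}
where $b^{(i)}$ are the components of $b$. Both $G$ and $\nabla G$ lie in $L^q$ with every polynomial weight, for $1\le q<d/(d-1)$. Finitely many applications of Young's inequality to \eqref{bessel} place $\mu$ in $L^2$ with every polynomial weight.

Suppose that $\mu$ is in the Sobolev space $H^k$ with every polynomial weight. By \eqref{conv}, the derivatives of $b$ of orders $1,\dots,k$ are bounded, so $b\mu$ is in the same weighted spaces. Then \eqref{bessel} places $\mu$ in $H^{k+1}$ with every polynomial weight. By induction $\mu$ is a Schwartz function, and all bounds depend only on $(d,U,\Lambda)$. Positivity follows from the strong maximum principle. Finally, \eqref{conv} gives $|\nabla(K_1*\mu)|_\infty\le C\varepsilon$, and $K_0*\mu$ is monotone. This proves \eqref{mono} for small $\varepsilon$. \qed

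\subsection{Proof of Proposition~\ref{prop:frozen}}\label{a:frozen}
By \eqref{contr}, $P$ is a strict contraction in Wasserstein-2 distance, which gives $\nu$. Expanding the square and using \eqref{mono} gives $\bE|T(y,\xi)|^2\le(1-\kappa h)|y|^2+Ch$, so $\nu(|y|^2)\le C$. For deterministic $\bar Y_0$, the derivative of $\bar X_n$ in $\xi_n$ is $sI$. For $k<n$ its derivative in $\xi_k$ has norm at most $3se^{-2\kappa h(n-1-k)}$. The squares of these norms have sum at most $C$, so $\bar X_n$ is a $C$-Lipschitz function of $(\xi_0,\dots,\xi_n)$. Gaussian concentration gives the variance bound and, on letting $n\to\infty$, the exponential moment. \qed

\subsection{An auxiliary result}

\begin{lemma}\label{lem:delay}
Let $A\ge1$, $\theta\ge0$, $\ell\ge1$, $\ell h\le1$ and $\kappa h\le1$. For $n\ge n_0-\ell$ let $a_n,w_n\in[0,\infty)$ and $0<\Omega_n\le e^{2ch}\Omega_{n+1}$. Suppose that $a_n\le\Omega_n$ for $n<n_0$ and $w_n\le\Omega_n$ for $n\le n_0$. Suppose also that for $n\ge n_0$, with $a_n^*=\max_{n-\ell\le k<n}a_k$,
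\[
a_n\le\tfrac14a_n^*+Aw_{n-\ell}+\Omega_n,\qquad w_{n+1}\le(1-\kappa h)w_n+h\theta(a_n+a_n^*+w_{n-\ell})+h\Omega_n .
\]
There are $\theta_0,C'>0$, depending only on $\kappa$ and $A$, such that $\theta\le\theta_0$ implies $a_n+w_n\le C'\Omega_n$ for all $n$.
\end{lemma}

\begin{proof}
Fix $\bar n$, and let $\bar a,\bar w$ be the maxima of $a_n/\Omega_n$ and $w_n/\Omega_n$ over $n\le\bar n$. Since $2c\le1/2$, we have $\Omega_k\le2\Omega_n$ for $n-\ell\le k\le n$. The first inequality gives $\bar a\le\bar a/2+2A\bar w+1$, that is, $\bar a\le4A\bar w+2$. Since $2c\le\kappa/2$, the second gives
\[
\frac{w_{n+1}}{\Omega_{n+1}}\le\Big(1-\frac{\kappa h}4\Big)\frac{w_n}{\Omega_n}+2h\big(\theta(3\bar a+2\bar w)+1\big),\qquad n_0\le n<\bar n .
\]
Hence $\bar w\le1+\frac8\kappa\big(\theta(3\bar a+2\bar w)+1\big)$. For small $\theta$ these two estimates bound $\bar a$ and $\bar w$ independently of $\bar n$.
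\end{proof}

\end{document}
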